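# Minimax and Approximate Equilibria of Smooth, Vector-Valued n-Set Functions

Claude

*Autonomous unpublished manuscript*

The minimax equality is proved, over arbitrary nonempty convex subfamilies, for every convex–concave function on $\Gamma^n$ whose derivative is locally uniformly continuous in $L_\infty$. It can fail when the derivative is only continuous. For general games with costs convex in each player's own sets and with uniform Denjoy–Carleman bounds, approximate equilibria always exist if and only if the class is quasianalytic.

## 1. INTRODUCTION

Let $(X,\Gamma,\mu)$ be an atomless probability space whose $L_1$ space is separable, let $\mathscr S$ be a convex subfamily of $\Gamma^n$, and let $F=(F_1,\dots,F_m):\Gamma^n\to\mathbb R^m$. The $n$ sets are distributed among $m$ players, and player $j$ has cost $F_j$. Given $\varepsilon>0$, we study the problem

$$
\begin{gathered}
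\text{find }(\Omega_1,\dots,\Omega_n)\in\mathscr S\text{ at which no player can save more than }\varepsilon\\
\text{by changing only his own sets and staying in }\mathscr S.
\end{gathered}\tag{E}
$$

For two players with opposite costs and separate constraints, solving (E) for all $\varepsilon$ amounts to proving a minimax equality.

In [15], Morris showed that the absence of atoms can replace linear structure in the theory of Lagrange multipliers. In [3], Corley carried this calculus over to several sets. In [11], Lai and Yang studied saddle points of the Lagrangian. In [12], Lin gave a Farkas–Minkowski theorem for finitely many convex $n$-set functions and derived conditions for weak minima. In these results one side chooses sets and the other chooses a multiplier. They do not say whether the theorems of von Neumann and Nash survive when every side chooses sets.

The closest results known to us are those of Dvoretzky, Wald, and Wolfowitz [4], Schmeidler [20], and Aumann *et al.* [1], where payoffs are given by integrals or are weakly continuous. A smooth convex set function need not be weakly continuous, and $\Gamma^n$ is not compact. In [2], Azrieli and Shmaya obtained approximate pure equilibria from a Lipschitz condition, but for finite games, where Nash's theorem supplies a point to round. General existence results with finitely additive strategies are given in [10].

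In this paper we prove the following. The hypotheses on the functions are imposed on all of $\Gamma^n$.

(i) If the derivatives are locally uniformly continuous in $L_\infty$, then (E) is solvable for every convex monotone game and every nonempty convex subfamily. In particular the minimax theorem holds (Theorems 3 and 4). No compactness, closedness, or weak continuity is assumed.

(ii) The minimax theorem fails for a convex–concave function with bounded continuous derivative (Theorem 5).

(iii) Let $(M_k)$ be logarithmically convex, and consider the convex games whose $k$th differences have uniform bounds $c^{k+1}M_k$. Then (E) is always solvable if and only if $\sum M_{k-1}/M_k=\infty$ (Theorem 8). When the series converges, approximate equilibria can fail to exist even with two players, jointly convex costs, and mixed strategies (Theorem 7).

The proof of (i) rests on a way of rounding a fractional set inside an arbitrary convex subfamily (Lemma 1). It also uses the multilinear extension [18, 14], the smoothing of a maximum by a strongly concave term [16], and an implicit form of the best-response step of [8]. The example in (ii) embeds Wald's game of naming the larger integer [21]. The example in (iii) starts from a map of P. K. Lin and Sternfeld [13].

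## 2. PRELIMINARY

Sets are identified modulo null sets. Let $Z$ be the disjoint union of $n$ copies of $X$, so that $\mu(Z)=n$. We regard $\Omega=(\Omega_1,\dots,\Omega_n)\in\Gamma^n$ as a subset of $Z$ and, when convenient, as its characteristic function $\chi_\Omega$. The metric $d(\Omega,\Lambda)=\|\chi_\Omega-\chi_\Lambda\|_1$ is complete and is equivalent to that of [12]. Put $\langle f,u\rangle=\int_Z fu\,d\mu$ and

$$K=\{u\in L_\infty(Z)\mid 0\le u\le 1\}.$$

The $w^*$-topology of $K$ is compact and metrizable and agrees with the weak topology of $L_2$. The sets are $w^*$-dense in $K$. For $u\in K$,

$$\|u-\chi_\Omega\|_1=\mu(\Omega)+\langle 1-2\chi_\Omega,u\rangle. \tag{1}$$

Thus the distance from a fixed set is affine and $w^*$-continuous on $K$. By Carathéodory's isomorphism theorem, examples may be constructed on $[0,1]$ or $[0,1]^2$. A *modulus* is a nondecreasing function $\omega\ge0$ with $\omega(0+)=0$.

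DEFINITION 2.1. A function $F:\Gamma^n\to\mathbb R$ is *differentiable* if for each $\Omega$ there is $f_\Omega\in L_1(Z)$ with

$$F(\Lambda)=F(\Omega)+\langle f_\Omega,\chi_\Lambda-\chi_\Omega\rangle+o(d(\Omega,\Lambda)).$$

It is $C^1$ if, in addition, $\Omega\mapsto f_\Omega$ is a continuous map into $L_\infty(Z)$. It is *locally uniformly $C^1$* if this map is also uniformly continuous on some ball about each point.

We shall use the following mean value inequality. If $d(V_s,V_t)=|s-t|$ and $\|f_{V_t}\|_\infty\le L$ for $s,t\in[0,a]$, then

$$|F(V_a)-F(V_0)|\le La, \tag{2}$$

because all Dini derivatives of $t\mapsto F(V_t)$ lie in $[-L,L]$. Any two sets are joined by such a path. If both lie in a ball, the path can be kept in that ball by first making the changes that approach its center.

DEFINITION 2.2. A sequence $\{V^k\}$ in $\Gamma^n$ *mixes* $(\Omega,\Lambda,\lambda)$, where $0\le\lambda\le1$, if $\chi_{V^k}\xrightarrow{w^*}(1-\lambda)\chi_\Omega+\lambda\chi_\Lambda$. A subfamily $\mathscr S$ is *convex* if it contains such a sequence for all $\Omega,\Lambda\in\mathscr S$ and all $\lambda$. Equivalently, its $w^*$-closure is convex. A function $F:\Gamma^n\to\mathbb R$ is *convex* if every triple has a mixing sequence with

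$$\limsup_{k\to\infty}F(V^k)\le(1-\lambda)F(\Omega)+\lambda F(\Lambda),$$

and *concave* if $-F$ is convex.

Morris sequences are mixing sequences, so convexity in the sense of [12] or [15] implies convexity in this sense. A differentiable convex function satisfies

$$F(\Lambda)\ge F(\Omega)+\langle f_\Omega,\chi_\Lambda-\chi_\Omega\rangle \tag{3}$$

(cf. [12, Lemma 7]). Indeed, (1) gives $d(V^k,\Omega)\to\lambda d(\Lambda,\Omega)$, whence $\limsup F(V^k)=F(\Omega)+\lambda\langle f_\Omega,\chi_\Lambda-\chi_\Omega\rangle+o(\lambda)$. Now let $\lambda\downarrow0$.

DEFINITION 2.3. A *game* consists of $F=(F_1,\dots,F_m):\Gamma^n\to\mathbb R^m$ and a partition of $Z$ into $Z_1,\dots,Z_m$, each a union of copies of $X$. It is *convex* if each $F_j$ is convex in $\Omega\cap Z_j$ when the rest of $\Omega$ is fixed. An *$\varepsilon$-equilibrium in $\mathscr S$* is an $\Omega\in\mathscr S$ such that, for each $j$,

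$$F_j(\Omega)\le F_j(\Lambda)+\varepsilon\quad\text{whenever }\Lambda\in\mathscr S\text{ agrees with }\Omega\text{ outside }Z_j.$$

For bounded continuous costs and $\mathscr S=\Gamma^n$, a *mixed $\varepsilon$-equilibrium* consists of independent random choices with Borel probability laws, such that no player can lower his expected cost by more than $\varepsilon$.

If $F_j$ has derivative $f^j$, let $A(\Omega)$ be the function equal to $f^j_\Omega$ on $Z_j$ for each $j$. The game is *monotone* (cf. [19]) if

$$\langle A(\Omega)-A(\Lambda),\chi_\Omega-\chi_\Lambda\rangle\ge0\quad\text{for all }\Omega,\Lambda\in\Gamma^n.$$

DEFINITION 2.4. Let $M=(M_k)_{k\ge0}$ be positive, with $M_0=1$ and $M_k^2\le M_{k-1}M_{k+1}$. Put $\Delta_EF(\Omega)=F(\Omega\cup E)-F(\Omega)$. We write $F\in C\{M\}$ if there is $c>0$ such that

$$|\Delta_{E_1}\cdots\Delta_{E_k}F(\Omega)|\le c^{k+1}M_k\,\mu(E_1)\cdots\mu(E_k) \tag{4}$$

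for all $k\ge0$ and all pairwise disjoint measurable $\Omega,E_1,\dots,E_k\subset Z$. The sequence $M$ is *quasianalytic* if $\sum_{k\ge1}M_{k-1}/M_k=\infty$.

Note that $M_iM_k\le M_{i+k}$. We use the Denjoy–Carleman theorem [9, Section 1.3] in this form: if $M$ is quasianalytic, $|\phi^{(k)}|\le c^{k+1}M_k$ on $[0,1]$, and $\phi^{(k)}(0)=0$ for all $k\ge0$, then $\phi=0$.

Finally we recall the multilinear extension. Let $\mathcal P$ be a finite partition of $Z$ into cells of positive measure, each contained in one copy of $X$. Let $|\mathcal P|$ be the largest measure of a cell. For $u\in K$, form a random set $V_{\mathcal P}(u)$ by including the cells independently, the cell $E$ with probability $u_E=\mu(E)^{-1}\int_Eu\,d\mu$. Then

$$F_{\mathcal P}(u)=\mathbb E\,F(V_{\mathcal P}(u))$$

is affine in each $u_E$, and for distinct cells

$$\frac{\partial^kF_{\mathcal P}}{\partial u_{E_1}\cdots\partial u_{E_k}}(u)=\mathbb E\,\Delta_{E_1}\cdots\Delta_{E_k}F\Big(V_{\mathcal P}(u)\setminus\bigcup_iE_i\Big). \tag{5}$$

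## 3. MAIN RESULTS

For a given $\Omega^0\in\Gamma^n$ we write $\rho(u)=\|u-\chi_{\Omega^0}\|_1$ and $U_r=\{u\in K\mid\rho(u)<r\}$.

DEFINITION 3.1. A real function $\Phi$ on a convex subset of $K$ is *upper smooth* if there are $\varphi_u\in L_\infty$ and a modulus $\sigma$ such that, for all $u,v$ in that subset,

$$\Phi(v)-\Phi(u)-\langle\varphi_u,v-u\rangle\le\sigma(\|v-u\|_1)\,\|v-u\|_1. \tag{6}$$

It is *uniformly smooth* if (6) holds for the absolute value of the left side, and $\nabla\Phi(u):=\varphi_u$ is bounded and uniformly continuous from $\|\cdot\|_1$ to $\|\cdot\|_\infty$.

A convex subfamily need not contain the random sets $V_{\mathcal P}(u)$, so random rounding is not available in it. The first lemma is a substitute.

LEMMA 1. *Let $\mathscr S$ be a convex subfamily with $w^*$-closure $D$, and let $\Phi$ be upper smooth on $D\cap U_r$. If $u\in D\cap U_r$ and $0<\eta<r-\rho(u)$, then some $\Omega\in\mathscr S$ satisfies*

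$$\rho(\Omega)\le\rho(u)+\eta,\qquad \Phi(\Omega)\le\Phi(u)+\eta.$$

*Proof.* Choose $N$ with $3n\,\sigma(3n/N)\le\eta/2$. Starting from any $V^0\in\mathscr S$, we construct $V^1,\dots,V^N\in\mathscr S$ and follow the points

$$w_k=\Big(1-\frac kN\Big)u+\frac kN\chi_{V^k}\in D.$$

Suppose that $V^k$ has been chosen and that $\rho(w_k)\le\rho(u)+k\eta/N$. Put

$$y_k=\frac{k\chi_{V^k}+u}{k+1}\in D.$$

Then $\|y_k-\chi_{V^k}\|_1\le n/(k+1)$, and for every choice of $V^{k+1}$,

$$w_{k+1}-w_k=\frac{k+1}{N}\,(\chi_{V^{k+1}}-y_k).$$

By (1), any $V^{k+1}\in\mathscr S$ sufficiently $w^*$-close to $y_k$ satisfies

$$d(V^{k+1},V^k)\le\frac{2n}{k+1},\qquad \rho(w_{k+1})\le\rho(w_k)+\frac\eta N,\qquad \langle\varphi_{w_k},w_{k+1}-w_k\rangle\le\frac{\eta}{2N}.$$

The first inequality gives $\|w_{k+1}-w_k\|_1\le3n/N$, and the second keeps $w_{k+1}$ in $U_r$. By (6), $\Phi(w_{k+1})\le\Phi(w_k)+\eta/N$. Since $w_0=u$ and $w_N=\chi_{V^N}$, we may take $\Omega=V^N$. Q.E.D.

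LEMMA 2. *Let $F$ be a monotone game with locally uniformly $C^1$ costs, and let $\Omega^0\in\Gamma^n$. There are $r>0$ and uniformly smooth functions $\tilde F_1,\dots,\tilde F_m$ on $K$ with the following property. The map $\tilde A$, defined by $\tilde A(u)=\nabla\tilde F_j(u)$ on $Z_j$, is monotone on $U_r$ and agrees with $A$ at the sets in $U_r$.*

*Proof.* Choose $r$ so that on the ball $\rho<4r$ the costs and their derivatives are bounded and the derivatives are uniformly continuous. By (2), the costs are Lipschitz there. Let $\zeta$ be smooth, equal to $1$ on $[0,2r]$ and to $0$ on $[3r,\infty)$. By (1), $G_j=\zeta(\rho)F_j$ has derivative

$$g^j_\Omega=\zeta(\rho(\Omega))f^j_\Omega+\zeta'(\rho(\Omega))F_j(\Omega)(1-2\chi_{\Omega^0}).$$

On all of $\Gamma^n$ these derivatives have a common bound $L$ and a common concave modulus of continuity $\omega$. They equal $f^j_\Omega$ when $\rho(\Omega)\le2r$.

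We omit the index $j$ for the moment. Let $E$ be disjoint from $\Omega\cup\Lambda$, and let $V$ be arbitrary. Apply (2) to $G(\Omega\cup S)$, to $G(\Omega\cup S)-G(\Lambda\cup S)$, and to $G((V\setminus E)\cup S)-\int_Sg_V\,d\mu$, as functions of $S\subset E$. We obtain

$$|\Delta_EG(\Omega)|\le L\mu(E),\qquad |\Delta_EG(\Omega)-\Delta_EG(\Lambda)|\le\omega(d(\Omega,\Lambda))\,\mu(E), \tag{7}$$

$$\Big|\Delta_EG(V\setminus E)-\int_Eg_V\,d\mu\Big|\le\omega(\mu(E))\,\mu(E). \tag{8}$$

By (5), $\nabla G_{\mathcal P}(u)$ equals $\mu(E)^{-1}\mathbb E\,\Delta_EG(V_{\mathcal P}(u)\setminus E)$ on the cell $E$. Using one uniform random variable for each cell, we can couple $V_{\mathcal P}(u)$ and $V_{\mathcal P}(v)$ so that their expected distance is at most $\|u-v\|_1$. Hence (7) and Jensen's inequality give

$$\|\nabla G_{\mathcal P}(u)\|_\infty\le L,\qquad \|\nabla G_{\mathcal P}(u)-\nabla G_{\mathcal P}(v)\|_\infty\le\omega(\|u-v\|_1).$$

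Integration along a segment gives the two-sided form of (6) for $G_{\mathcal P}$, with $\sigma=\omega$.

Fix an ultrafilter on the partitions that contains, for each partition, the set of its refinements. Along it, let $\tilde F(u)=\lim G_{\mathcal P}(u)$, and let $\nabla\tilde F(u)$ be the $w^*$-limit of $\nabla G_{\mathcal P}(u)$. The three estimates pass to the limit, so $\tilde F$ is uniformly smooth. If $\Omega$ is a union of cells, (8) shows that $\nabla G_{\mathcal P}(\Omega)$ is within $\omega(|\mathcal P|)$ of the conditional expectation of $g_\Omega$ on $\mathcal P$. Thus $\nabla\tilde F(\Omega)=g_\Omega$, and $\tilde A=A$ at the sets in $U_r$.

To prove monotonicity, let $u,v\in U_r$, and take $V=V_{\mathcal P}(u)$ and $V'=V_{\mathcal P}(v)$ independent. The variable $\Delta_EG_j(V\setminus E)$ is independent of the events $E\subset V$ and $E\subset V'$. Therefore (8) gives

$$\mathbb E\int_{Z_j}g^j_V(\chi_V-\chi_{V'})\,d\mu=\int_{Z_j}\nabla(G_j)_{\mathcal P}(u)\,(u-v)\,d\mu+O(\omega(|\mathcal P|)).$$

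Interchange $u$ and $v$, add, and sum over $j$. It follows that the expectation of

$$\sum_j\int_{Z_j}(g^j_V-g^j_{V'})(\chi_V-\chi_{V'})\,d\mu \tag{9}$$

tends to $\langle\tilde A(u)-\tilde A(v),u-v\rangle$. The variable (9) is bounded by $2Ln$ and is nonnegative when $\rho(V),\rho(V')\le2r$. Once $\Omega^0$ is a union of cells, $\rho(V)$ and $\rho(V')$ have means less than $r$ and variances at most $n|\mathcal P|$. So (9) is nonnegative with probability tending to one, and the limit is nonnegative. Q.E.D.

With these lemmas we can solve (E) for monotone games.

THEOREM 3. *Let $F$ be a monotone game with locally uniformly $C^1$ costs, and let $\mathscr S$ be a nonempty convex subfamily of $\Gamma^n$. For every $\varepsilon>0$ there is $\Omega\in\mathscr S$ such that*

$$\langle A(\Omega),\chi_\Lambda-\chi_\Omega\rangle\ge-\varepsilon\quad\text{for all }\Lambda\in\mathscr S. \tag{10}$$

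*If the game is convex, then $\Omega$ is an $\varepsilon$-equilibrium in $\mathscr S$.*

*Proof.* The last assertion follows from (3) and (10). Let $D$ be the $w^*$-closure of $\mathscr S$, and put

$$W(\Omega)=\max_{b\in D}\langle A(\Omega),\chi_\Omega-b\rangle.$$

This function is $d$-continuous, and it is nonnegative on $\mathscr S$. We must show that $\inf_{\mathscr S}W=0$. Passing to the $d$-closure of $\mathscr S$ changes neither $D$ nor this infimum, so we may assume that $\mathscr S$ is complete. Given $\alpha>0$, Ekeland's principle [5] provides $\Omega^0\in\mathscr S$ with

$$W(\Omega^0)\le W(\Omega)+\alpha\rho(\Omega)\quad\text{for all }\Omega\in\mathscr S. \tag{11}$$

Apply Lemma 2 at $\Omega^0$, and extend $W$ to $U_r$ by $W(u)=\max_{b\in D}\langle\tilde A(u),u-b\rangle$.

We first claim that on $D\cap U_{r/2}$ the function $W$ is a uniform limit of upper smooth functions. For $0<t<\min\{1,r/(2n)\}$, $u\in D\cap U_{r/2}$, and $b\in D$, put

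$$\Psi(u,b)=\frac1t\sum_{j=1}^m\Big[\tilde F_j(u)-\tilde F_j\big(u+t\chi_{Z_j}(b-u)\big)\Big]-t\|b\|_2^2,\qquad \Phi_t(u)=\sup_{b\in D}\Psi(u,b).$$

By uniform smoothness, $\Psi(u,b)\to\langle\tilde A(u),u-b\rangle$ uniformly as $t\downarrow0$. Hence $\Phi_t\to W$ uniformly.

Fix $t$. For given $u$ and $j$, the points $u+t\chi_{Z_j}(b-u)$, $b\in D$, form a convex subset of $U_r$, and they differ from one another only on $Z_j$. The monotonicity of $\tilde A$ makes $\tilde F_j$ convex on this subset. Therefore $\Psi(u,\cdot)+t\|\cdot\|_2^2$ is concave and $L_2$-continuous. Since $D$ is weakly compact, there is a maximizer $b(u)$, and

$$\Psi(u,b)\le\Psi(u,b(u))-t\|b-b(u)\|_2^2\quad\text{for all }b\in D. \tag{12}$$

The gradient

$$\nabla_u\Psi(u,b)=\frac1t\sum_j\Big[\nabla\tilde F_j(u)-(1-t\chi_{Z_j})\nabla\tilde F_j\big(u+t\chi_{Z_j}(b-u)\big)\Big]$$

is bounded in $L_\infty$ by a constant $L_t$. It is also uniformly continuous in $(u,b)$, from the $L_1$ norms to $L_\infty$. Adding (12) for $(u,b(v))$ and for $(v,b(u))$ gives

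$$t\|b(v)-b(u)\|_2^2\le L_t\|v-u\|_1.$$

Consequently, for some modulus $\sigma_t$,

$$
\begin{aligned}
\Phi_t(v)-\Phi_t(u)&\le\Psi(v,b(v))-\Psi(u,b(v))\\
&\le\langle\nabla_u\Psi(u,b(u)),v-u\rangle+\sigma_t(\|v-u\|_1)\,\|v-u\|_1.
\end{aligned}
$$

This proves the claim.

Apply Lemma 1 to $\Phi_t$, insert the resulting set in (11), and let $\eta$ and $t$ tend to zero. We obtain

$$W(\Omega^0)\le W(u)+\alpha\rho(u)\quad\text{for all }u\in D\cap U_{r/2}. \tag{13}$$

Now put $z=\chi_{\Omega^0}$, choose $0<\delta<\min\{1,r/(2n)\}$, and let $D_\delta=z+\delta(D-z)\subset D\cap U_{r/2}$. This is a nonempty closed bounded convex subset of $L_2$, on which $\tilde A$ is continuous and monotone. The Hartman–Stampacchia theorem [7] therefore gives $u\in D_\delta$ with $\langle\tilde A(u),v-u\rangle\ge0$ for all $v\in D_\delta$. Write $u=z+\delta(b-z)$. Then $b$ minimizes $\langle\tilde A(u),\cdot\rangle$ on $D$, and monotonicity gives $\langle\tilde A(u)-\tilde A(z),b-z\rangle\ge0$. Hence

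$$W(u)=(1-\delta)\langle\tilde A(u),z-b\rangle\le(1-\delta)\langle\tilde A(z),z-b\rangle\le(1-\delta)W(\Omega^0).$$

Since $\rho(u)\le n\delta$, (13) yields $W(\Omega^0)\le n\alpha$. As $\alpha$ was arbitrary, $\inf_{\mathscr S}W=0$. Q.E.D.

THEOREM 4. *Let $H:\Gamma^p\times\Gamma^q\to\mathbb R$ be locally uniformly $C^1$, convex in the first variable, and concave in the second. For all nonempty convex subfamilies $\mathscr S\subset\Gamma^p$ and $\mathscr T\subset\Gamma^q$,*

$$\inf_{\Omega\in\mathscr S}\ \sup_{\Lambda\in\mathscr T}H(\Omega,\Lambda)=\sup_{\Lambda\in\mathscr T}\ \inf_{\Omega\in\mathscr S}H(\Omega,\Lambda),$$

*and this number is finite.*

*Proof.* Consider the game $(H,-H)$. For $z=(\Omega,\Lambda)$ and $z'=(\Omega',\Lambda')$, two applications of (3) give

$$\langle A(z),z'-z\rangle\le H(\Omega',\Lambda)-H(\Omega,\Lambda').$$

The right side changes sign when $z$ and $z'$ are interchanged, so the game is monotone. Theorem 3, applied to $\mathscr S\times\mathscr T$, gives for each $\varepsilon>0$ a pair $(\Omega,\Lambda)\in\mathscr S\times\mathscr T$ such that

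$$\sup_{\Lambda'\in\mathscr T}H(\Omega,\Lambda')\le\inf_{\Omega'\in\mathscr S}H(\Omega',\Lambda)+\varepsilon.$$

Both assertions follow. Q.E.D.

*Remark.* Convexity of $H$ entered only through (3). We may thus take $H=\sum_i\mu(\Lambda_i)G_i(\Omega)$, where the $G_i$ are convex and locally uniformly $C^1$, and let $\mathscr T$ consist of the partitions of $X$ into $q$ sets. This gives the conclusion of the Farkas–Minkowski theorem [12, Theorem 2] for such functions. They need not have a common Morris sequence.

The local uniformity in Theorem 4 cannot be omitted.

THEOREM 5. *There is a $C^1$ function $H:\Gamma\times\Gamma\to[0,1]$ with bounded derivative, convex in the first variable and concave in the second along every mixing sequence, such that*

$$\inf_\Omega\sup_\Lambda H(\Omega,\Lambda)=1,\qquad \sup_\Lambda\inf_\Omega H(\Omega,\Lambda)=0.$$

*Proof.* Let $X=[0,1]$. For $k\ge0$, let $P_k$ be the conditional expectation on the dyadic intervals of length $2^{-k}$, and let $P_{-1}=0$. Put

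$$\hat\Omega=2\chi_\Omega-1,\qquad s_k(\Omega)=\|P_k\hat\Omega\|_2^2,\qquad p_k(\Omega)=\|(P_k-P_{k-1})\hat\Omega\|_2^2.$$

Then $p_k=s_k-s_{k-1}$ and $\sum_{k\ge0}p_k=1$. Define

$$H(\Omega,\Lambda)=\sum_{i\le k}p_i(\Omega)p_k(\Lambda)=\sum_kp_k(\Lambda)s_k(\Omega)=1-\sum_ip_i(\Omega)s_{i-1}(\Lambda).$$

Each $s_k$ extends to a convex $w^*$-continuous function with values in $[0,1]$. The last two series converge uniformly in the variable of $s$, and this proves the convexity and the concavity.

Let $\Sigma_k$ be the set on which the $k$th Rademacher function is positive. Then $H(\Omega,\Sigma_k)=s_k(\Omega)\to1$ and $H(\Sigma_k,\Lambda)=1-s_{k-1}(\Lambda)\to0$. This gives the two values.

We show that the derivative consists of the two functions

$$h^1_{\Omega,\Lambda}=4\sum_kp_k(\Lambda)P_k\hat\Omega,\qquad h^2_{\Omega,\Lambda}=-4\sum_ip_i(\Omega)P_{i-1}\hat\Lambda,$$

which are bounded by $4$. Let $(\Omega',\Lambda')\to(\Omega,\Lambda)$. The Cauchy–Schwarz inequality gives $\sum_k|p_k(\Lambda')-p_k(\Lambda)|\le4d(\Lambda,\Lambda')^{1/2}$. Hence

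$$\theta:=\sum_kp_k(\Lambda')\min\{1,2^kd(\Omega,\Omega')\}\to0.$$

Since $\|P_k(\hat\Omega'-\hat\Omega)\|_\infty\le2\min\{1,2^kd(\Omega,\Omega')\}$, we have

$$\|h^1_{\Omega',\Lambda'}-h^1_{\Omega,\Lambda}\|_\infty\le8\theta+16d(\Lambda,\Lambda')^{1/2},$$

$$\big|H(\Omega',\Lambda')-H(\Omega,\Lambda')-\langle h^1_{\Omega,\Lambda'},\chi_{\Omega'}-\chi_\Omega\rangle\big|\le4\theta\,d(\Omega,\Omega').$$

The same estimates hold for $h^2$ with the variables interchanged. Changing one variable at a time, we conclude that $H$ is $C^1$. Q.E.D.

We turn to games that need not be monotone.

LEMMA 6. *If $M$ is quasianalytic, then every $F\in C\{M\}$ has a $w^*$-continuous extension to $K$.*

*Proof.* Since $F$ is bounded and the sets are dense in the metrizable space $K$, it suffices to prove that $F(\Omega^l)-F(\Lambda^l)\to0$ whenever $\Omega^l$ and $\Lambda^l$ have the same $w^*$-limit $u$.

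Choose successively finer partitions $\mathcal P_l$ with $|\mathcal P_l|\to0$ such that $\Omega^l$ and $\Lambda^l$ are unions of cells of $\mathcal P_l$. Put

$$\phi_l(t)=F_{\mathcal P_l}(t\chi_{\Omega^l})-F_{\mathcal P_l}(t\chi_{\Lambda^l}),\qquad 0\le t\le1.$$

Then $\phi_l(0)=0$ and $\phi_l(1)=F(\Omega^l)-F(\Lambda^l)$. By (4) and (5),

$$|\phi_l^{(k)}|\le2c^{k+1}n^kM_k. \tag{14}$$

Fix $k\ge1$. Define $h_l$ on $Z^k$ to be $\Delta_{E_1}\cdots\Delta_{E_k}F(\emptyset)/\prod_i\mu(E_i)$ on each product of distinct cells of $\mathcal P_l$, and zero elsewhere. These functions are uniformly bounded, and (5) gives

$$\phi_l^{(k)}(0)=\int_{(\Omega^l)^k}h_l-\int_{(\Lambda^l)^k}h_l.$$

Let $l'>l$, and let $E_1,\dots,E_k$ be distinct cells of $\mathcal P_l$. Telescoping in each variable expresses $\Delta_{E_1}\cdots\Delta_{E_k}F(\emptyset)$ as a sum of terms $\Delta_{E_1'}\cdots\Delta_{E_k'}F(S)$, one for each choice of cells $E_i'\subset E_i$ of $\mathcal P_{l'}$. Here $S\subset\bigcup_i(E_i\setminus E_i')$ depends on the choice. By (4) for $k+1$, replacing $S$ by $\emptyset$ changes such a term by at most

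$$c^{k+2}M_{k+1}\,k|\mathcal P_l|\prod_i\mu(E_i').$$

Thus the mean of $h_{l'}$ on $E_1\times\dots\times E_k$ differs from the value of $h_l$ there by $O(|\mathcal P_l|)$, uniformly in $l'$ and in the cells. The same is then true of a $w^*$-cluster point $h$ of $\{h_{l'}\}$. The products with a repeated cell have total measure $O(|\mathcal P_l|)$. Hence

$$\phi_l^{(k)}(0)=\int_{(\Omega^l)^k}h-\int_{(\Lambda^l)^k}h+O(|\mathcal P_l|).$$

Both integrals tend to $\int h\,u^{\otimes k}$, because finite sums of product functions are dense in $L_1(Z^k)$. So $\phi_l^{(k)}(0)\to0$.

By (14) and the Arzelà–Ascoli theorem, every subsequence of $\{\phi_l\}$ has a further subsequence that converges uniformly with all its derivatives. The limit satisfies (14) and vanishes at $0$ with all its derivatives. By the Denjoy–Carleman theorem it is zero. Therefore $\phi_l(1)\to0$. Q.E.D.

THEOREM 7. *Suppose that $M$ is not quasianalytic. There are $\delta>0$ and a convex two-player game $F=(F_1,F_2)$ on $\Gamma\times\Gamma$ such that*

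(i) *$F_1$ and $F_2$ belong to $C\{M\}$ and have bounded Lipschitz derivatives;*

(ii) *$F$ is $\mathbb R^2_+$-convex in both sets jointly, in the sense of* [12, Definition 2.6]*;*

(iii) *the game has no mixed $\delta$-equilibrium.*

*Proof.* Let $X=[0,1]^2$, with points $(s,t)$, and let $r_k(s)$ be the Rademacher functions. For measurable $u:X\to[0,1]$, put

$$x(u)=\Big(\int(2u-1)r_k\,d\mu\Big)_{k\ge1}.$$

Then $\|x(u)\|_2\le1$ and $\|x(u)-x(v)\|_\infty\le2\|u-v\|_1$. Let $B$ be the closed unit ball of $\ell_1$, regarded as a subset of $c_0$ with the norm $\|\cdot\|_\infty$. Every $p\in B$ equals $x(T(p))$, where

$$T(p)=\Big\{(s,t)\ \Big|\ 2t-1<\sum_kp_kr_k(s)\Big\}.$$

By [13], a convex subset of a normed space that is not totally bounded has a Lipschitz self-map whose displacement is bounded away from zero. So there are a Lipschitz map $g:B\to B$ and $\beta>0$ with

$$\|g(p)-p\|_\infty\ge\beta\quad\text{for all }p\in B. \tag{15}$$

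The formula $R(y)_k=\operatorname{sgn}(y_k)\,(|y_k|-\operatorname{dist}(y,B))_+$ defines a $2$-Lipschitz retraction of $c_0$ onto $B$. Put $g_1=g\circ R$ and $g_2=R$, and let $L$ be a Lipschitz constant for both. For $\|x\|_2\le1$ and $\|b-y\|_\infty\le\delta$, the inequality $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$ gives

$$|\langle x,g_j(b)-g_j(y)\rangle|\le\|g_j(b)-g_j(y)\|_2\le\sqrt{2L\delta}. \tag{16}$$

Choose $0<\delta<1$ so small that $\gamma=(5\delta+4\sqrt{2L\delta})^{1/2}$ satisfies $2L\gamma<\beta$.

*Construction of the costs.* Let $\mathbb L$ be the set of finitely supported sequences with entries in $\delta\mathbb Z$. Put $e(s)=\operatorname{dist}(s,\delta\mathbb Z)$ and, for $y\in\ell_2$ and $b\in\mathbb L$,

$$l_b(y)=2\langle b,y\rangle-\|b\|_2^2,\qquad Q(y)=\max_{b\in\mathbb L}l_b(y)=\sum_k\big(y_k^2-e(y_k)^2\big).$$

The difference $Q(y)-l_b(y)$ is the sum of the nonnegative terms $(y_k-b_k)^2-e(y_k)^2$. Hence

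$$Q(y)-l_b(y)\le\delta^2/4\quad\text{implies}\quad\|y-b\|_\infty<3\delta/4. \tag{17}$$

Put $m_k=M_{k-1}/M_k$, and choose $\tau>0$ with $\tau\sum m_k\le\delta^2/8$. Let $\xi$ be a sum of independent variables, uniformly distributed on the intervals $[-\tau m_k,\tau m_k]$. Then $|\xi|\le\delta^2/8$. Differentiating each of the first $k$ convolution factors once shows that $\xi$ has a smooth density $\kappa$ with

$$\|\kappa^{(k)}\|_1\le\tau^{-k}M_k \tag{18}$$

(cf. [9, Section 1.3]). Take independent copies $\xi_{ab}$ of $\xi$, indexed by $a,b\in\mathbb L$, and put $N=20/\delta^2$. For $x,y$ in the unit ball of $\ell_2$, define

$$h^j_{ab}(x,y)=l_a(x)+Nl_b(y)-2\langle x,g_j(b)\rangle,\qquad H_j(x,y)=\mathbb E\sup_{a,b}\big(h^j_{ab}(x,y)+\xi_{ab}\big).$$

The costs are the restrictions to $\Gamma\times\Gamma$ of

$$F_1(u,v)=H_1(x(u),x(v)),\qquad F_2(u,v)=H_2(x(v),x(u)).$$

A pair $(a,b)$ can affect the supremum only if $h^j_{ab}(x,y)$ is within $\delta^2/4$ of $\sup_{a',b'}h^j_{a'b'}(x,y)$. Since $|2\langle x,g_j(b)\rangle|\le2$, this forces $Q(x)-l_a(x)\le\delta^2/4$ and $N(Q(y)-l_b(y))\le5$. By (17), only pairs with

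$$\|a-x\|_\infty<3\delta/4,\qquad \|b-y\|_\infty<3\delta/4 \tag{19}$$

need be considered. We use (16) for these pairs to bound $H_j$ above, and for lattice points nearest to $x$ and $y$ to bound it below. This gives

$$\big|H_j(x,y)-Q(x)-NQ(y)+2\langle x,g_j(y)\rangle\big|\le2\sqrt{2L\delta}+\delta. \tag{20}$$

In particular the costs are bounded.

*Proof of* (i). Fix $x^0,y^0$ in the unit ball of $\ell_2$, and let $x,y$ be within $\delta/8$ of them in $\|\cdot\|_\infty$. All pairs satisfying (19) lie in

$$I=\{(a,b)\in\mathbb L^2\mid\|a-x^0\|_\infty<7\delta/8,\ \|b-y^0\|_\infty<7\delta/8\}.$$

For such pairs, $a_k=0$ whenever $|x^0_k|\le\delta/8$. There are at most $64/\delta^2$ other indices. At each of them $a_k$ has at most two possible values, of modulus at most $2$. The same holds for $b$. Thus a constant $c_1$, depending only on $\delta$, bounds both $|I|$ and the $L_\infty$ norms of the gradients of the $h^j_{ab}$, $(a,b)\in I$, as affine functions of $(u,v)$.

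It follows that on an $L_1$-ball of fixed radius about any point of $K$, the function $F_j$ is the composition of these affine functions with

$$S(z)=\mathbb E\max_{\iota\in I}(z_\iota+\xi_\iota),\qquad z\in\mathbb R^I.$$

The function $S$ is the convolution of the maximum with a product of copies of $\kappa$. In a partial derivative of order $k\ge1$, let one differentiation fall on the maximum and the others on the kernel. By (18) and $M_iM_{i'}\le M_{i+i'}$, the result is bounded by $\tau^{1-k}M_{k-1}$. Therefore

$$|D^kF_j(w)[v_1,\dots,v_k]|\le c_1^{2k}\tau^{1-k}M_1^{-1}M_k\prod_i\|v_i\|_1\quad\text{for }w\in K.$$

Integration over the cube $\chi_\Omega+\sum_i t_i\chi_{E_i}$, $0\le t_i\le1$, gives (4). The cases $k=1,2$ show that the derivative is bounded and Lipschitz.

*Proof of* (ii). Each $H_j$ is convex. By the local representation just obtained, it is also continuous for $\|\cdot\|_\infty$. Given $\Omega,\Lambda\in\Gamma$ and $\lambda\in[0,1]$, let $S_k$ be the set of $(s,t)$ for which the fractional part of $kt$ is less than $\lambda$. Then

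$$V^k=(\Lambda\cap S_k)\cup(\Omega\setminus S_k)$$

is a Morris sequence with limit $u=(1-\lambda)\chi_\Omega+\lambda\chi_\Lambda$. For almost every $s$ we have $\int_0^1(\chi_{V^k}-u)\,dt\to0$. Dominated convergence gives $\|x(V^k)-x(u)\|_\infty\to0$. If this sequence is used in each of the two coordinates, both costs converge to their values at the convex combination. This proves (ii). Since $V^k=\Omega$ when $\Lambda=\Omega$, it also proves that the game is convex.

*Proof of* (iii). For $p\in B$, put $J_p(x)=Q(x)-2\langle x,p\rangle$. Then

$$J_p(x)-J_p(p)=\sum_k\big[(x_k-p_k)^2-e(x_k)^2+e(p_k)^2\big].$$

Since $e$ is $1$-Lipschitz, the $k$th term is at least $-2e(x_k)e(p_k)\ge-\delta|p_k|$. It is also at least $(x_k-p_k)^2-\delta^2/4$. Using the second bound at a largest coordinate of $x-p$ and the first elsewhere, we get

$$J_p(x)-J_p(p)\ge\|x-p\|_\infty^2-2\delta. \tag{21}$$

Suppose that independent random sets $\Omega,\Lambda$ form a mixed $\delta$-equilibrium. Write $x=x(\Omega)$ and $y=x(\Lambda)$, and put

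$$p=\mathbb E\,g_1(y)\in B,\qquad q=\mathbb E\,g_2(x)\in B.$$

By (20) and independence, the first player's expected cost differs from $\mathbb E J_p(x)+N\,\mathbb E Q(y)$ by at most $2\sqrt{2L\delta}+\delta$. The same estimate, with $J_p(p)$ in place of $\mathbb EJ_p(x)$, applies after his deviation to $T(p)$. Hence (21) gives $\mathbb E\|x-p\|_\infty^2\le\gamma^2$. Likewise $\mathbb E\|y-q\|_\infty^2\le\gamma^2$. Therefore

$$\|p-g(q)\|_\infty\le\mathbb E\|g_1(y)-g_1(q)\|_\infty\le L\gamma,\qquad \|q-p\|_\infty\le\mathbb E\|g_2(x)-g_2(p)\|_\infty\le L\gamma.$$

Thus $\|g(q)-q\|_\infty\le2L\gamma<\beta$, contrary to (15). Q.E.D.

We can now say exactly in which of the classes $C\{M\}$ problem (E) is always solvable.

THEOREM 8. *For a sequence $M$ as in Definition* 2.4, *the following are equivalent.*

(a) $\sum_{k\ge1}M_{k-1}/M_k=\infty$.

(b) *For every $n$, each function of class $C\{M\}$ on $\Gamma^n$ has a $w^*$-continuous extension to $K$.*

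(c) *Every convex game with costs in $C\{M\}$ has an $\varepsilon$-equilibrium in every nonempty convex subfamily, for every $\varepsilon>0$.*

(d) *Every convex two-player game on $\Gamma\times\Gamma$ with costs in $C\{M\}$ has a mixed $\varepsilon$-equilibrium, for every $\varepsilon>0$.*

*Proof.* Lemma 6 shows that (a) implies (b). Clearly (c) implies (d), and Theorem 7 shows that (d) implies (a).

Assume (b), and denote the extended costs again by $F_j$. Passing to the limit along mixing sequences, and then using the density of the sets, we see that $F_j$ is convex in the restriction of $u$ to $Z_j$. Let $D$ be the $w^*$-closure of a nonempty convex subfamily $\mathscr S$. The Nikaidô–Isoda function [17]

$$\psi(u,b)=\sum_j\big[F_j(u)-F_j(u+\chi_{Z_j}(b-u))\big]$$

is continuous on the compact convex set $D\times D$, is concave in $b$, and vanishes for $b=u$. Fan's inequality [6] states that for such a function some $u\in D$ satisfies $\max_{b\in D}\psi(u,b)\le0$. This maximum is continuous in $u$, so some $\Omega\in\mathscr S$ has $\psi(\Omega,\Lambda)\le\varepsilon$ for all $\Lambda\in\mathscr S$. If $\Lambda$ agrees with $\Omega$ outside $Z_j$, then $\psi(\Omega,\Lambda)=F_j(\Omega)-F_j(\Lambda)$. This proves (c). Q.E.D.

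*Remark.* Approximate equilibria of convex games therefore always exist under the analytic bounds $M_k=k!$. They can fail to exist under the Gevrey bounds $M_k=(k!)^s$, for every $s>1$.

*Remark.* One cannot take $\varepsilon=0$ in Theorem 3 or in Theorem 8(c), even with one player. In the notation of Theorem 5, the convex quadratic function $\sum_k4^{-k}s_k(\Omega)$ has a Lipschitz derivative and belongs to every $C\{M\}$. It is positive at every set, and its infimum is zero.

*Remark.* Theorem 4 covers functions that are not weakly continuous. In the notation of Theorem 7, let $G(\Omega)=\sum_k(x_k(\Omega)-\frac12)_+^2$. At most four terms are nonzero, so the derivative is Lipschitz, and $G$ is convex along the sequences $V^k$ used there. It equals $\frac14$ on the sets $\{r_k(s)>0\}$ and $0$ on the sets $\{r_k(t)>0\}$, although both sequences have $w^*$-limit $\frac12$. Theorem 4 applies, for example, to $H(\Omega,\Lambda)=\mu(\Lambda)G(\Omega)-\mu(\Omega)G(\Lambda)$.
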